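# NON-ELEMENTARY SUCCINCTNESS OF RECURRENT GNNS ON LOCAL PROPERTIES

Claude

*Autonomous unpublished manuscript*

## Abstract

A node property determined by $L$ rounds of color refinement does not need recurrence, but a recurrent graph neural network (GNN) may describe it more compactly. We determine this saving for finite-precision GNNs and graded modal substitution calculus (GMSC). Fix $L\ge2$. On directed graphs, translating such a network of size $m$ into graded modal logic costs $2^{2^{m^{\Theta(1)}}}$ modalities in the worst case. On undirected graphs, the cost is a tower of exactly $L$ exponentials. The undirected separation comes from a general compilation method: every first-order formula $\varphi$ defining a property of radius $L$ has an equivalent recurrent GNN of size $\mathrm{poly}(|\varphi|,L)$. This network needs no identifiers, randomness, global readout, or degree bound. On directed graphs, the same compilation has non-elementary cost. We also prove an exponential gap between GMSC size and automaton state count over the empty alphabet, which answers an open question.

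## 1 Introduction

Recurrent finite-precision GNNs, GMSC programs, and bounded finite counting message-passing automata define the same node properties (Ahvonen et al., 2024). Anonymous (2026) showed that their sizes can differ exponentially, and identified three sources of compression: arithmetic, initialization width, and temporal reuse. The first two give exponential gaps there. The third saves only a linear factor. A recurrent network of size $\mathcal O(n)$ spends up to $2^n$ rounds on a property of the degree, which a layered network expresses in size $\mathcal O(n^2)$.

That network keeps running long after all relevant information has reached it. We ask how much such extra rounds can save. *If a recurrent GNN defines a property of radius $L$, how much larger must a nonrecursive description be?*

Our test case is the *twin property*

$$\mathrm{Twin}_k(v)\iff v\text{ has two distinct out-neighbors that are }k\text{-bisimilar}.\tag{1}$$

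It has radius $k+1$. The number of $k$-bisimilarity types is a tower of exponentials, so a small network cannot store even one type. It must compare types over time.

Write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. We prove the following.

- **The cost of removing recurrence.** For fixed $L\ge2$, the worst case is $\exp_L(m^{\Theta(1)})$ modalities on undirected graphs and $\exp_2(m^{\Theta(1)})$ on directed graphs. The separating networks use one fixed floating-point format.
- **Polynomial compilation.** On undirected graphs, radius-$L$ properties given in first-order logic or in global-counting GMSC (GGMSC) have recurrent GNNs of size polynomial in the description and $L$. On directed graphs, both translations are non-elementary.
- **A state bound without labels.** Over the empty alphabet, there are properties of directed graphs with GMSC programs of size $\mathrm{poly}(b)$ that need $\Omega(2^b/b)$ automaton states. This answers Open Problem D.7 of Anonymous (2026).

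Table 1: Worst-case translation costs for a source of size $m$ defining a property of radius $L$.

| Source | Target (measure) | Directed | Undirected |
|---|---|---|---|
| Recurrent GNN, fixed $L\ge2$ | Graded modal logic (modalities) | $\exp_2(m^{\Theta(1)})$ | $\exp_L(m^{\Theta(1)})$ |
| First-order formula | Recurrent GNN (bits) | Non-elementary | $\mathrm{poly}(m,L)$ |
| GGMSC, radius $L$ on all graphs | Recurrent GNN (bits) | Non-elementary | $\mathrm{poly}(m,L)$ |

**Significance for logical compilation.** The first-order classifiers expressible by layered GNNs are those of graded modal logic (Barceló et al., 2020). Our bounds show that finite-precision layered networks for these classifiers can be non-elementarily large. Recurrence alone does not remove this cost, and neither does symmetry of the edges. Together they reduce it to a polynomial in the formula size and the radius.

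**Related work.** The closest succinctness results for networks are the singly exponential gaps of Anonymous (2026) and the doubly exponential gap between transformers and finite automata (Bergsträßer et al., 2026). Hella & Vilander (2019) use bisimilarity of successors to show that first-order logic is non-elementarily more succinct than modal logic and the $\mu$-calculus. Our test property is a variant of theirs. We show that this gap extends to GMSC on directed graphs and collapses on undirected graphs. Ahvonen et al. (2025) give a formula-size game for GMSC and relate it to linear-space computation on words.

Rosenbluth & Grohe (2026) match color refinement with recurrent GNNs, using unbounded feature precision and the graph size. Grumbach & Wu (2009) give distributed evaluation of first-order formulas on restricted classes such as bounded-degree networks. Lempiäinen & Suomela (2017) show that constant-space anonymous algorithms can make use of nonconstant time.

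Several ingredients have earlier forms. Dawar et al. (2004) count distinguishable trees to show that inflationary modal logic cannot define bisimilarity, and our directed lower bound follows that pattern. Period arguments are familiar from one-way cellular automata (Buchholz & Kutrib, 1998), and prime counters from unary automata (Chrobak, 1986). Our conflict rule resembles bitwise elimination in leader election (Förster et al., 2014), with execution traces in place of identifiers. Lemma 5.1 is a fooling-set argument (Kushilevitz & Nisan, 1997).

## 2 Models and size measures

We use the models of Anonymous (2026).

**Graphs and logics.** Graphs are finite and directed, with nodes labeled by subsets $\lambda(v)$ of an alphabet of $n$ propositions. A graph is undirected if its edge relation is symmetric. Graded modal logic (GML) has Boolean connectives and modalities $\Diamond_{\ge a}\psi$, true when at least $a$ out-neighbors satisfy $\psi$. We write $\Diamond$ for $\Diamond_{\ge1}$.

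A GMSC program initializes its head predicates by GML formulas. It then updates them synchronously by GML formulas that may mention heads. A node is accepted if an accepting head ever holds there. GGMSC also has modalities that count over the whole graph.

Sizes include $n$, gradings are binary, and shared subformulas count once. The *number of modalities* of a formula is its number of distinct modal subformulas.

**Networks and automata.** A recurrent GNN iterates
$$x_v'=\sigma\big(Cx_v+A\,\mathrm{SUM}\{\!\{x_u:(v,u)\in E\}\!\}+\beta\big)$$
in a finite floating-point system, where $\sigma$ clips to $[0,1]$ and sums are taken in sorted order. It accepts if an affine threshold holds in some round. A layered GNN applies a finite sequence of such transitions and then reads out. Encoded size counts all parameter bits.

A counting message-passing automaton (CMPA) initializes each node from its label and updates it from its state and the multiset of out-neighbor states. It accepts on visiting an accepting state. It is *$\kappa$-bounded* if capping multiplicities at $\kappa$ never changes a transition.

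A GNN of size $m$ has at most $2^m$ state vectors and, if layered, at most $m$ layers. Repeatedly adding one float moves the accumulator monotonically, so it stabilizes within $2^m$ additions. A recurrent GNN is therefore a $2^m$-bounded CMPA.

**Types and radius.** For $c\in\{1,2,\dots,\infty\}$, put $\mathrm{tp}^c_0(v)=\lambda(v)$. Let $\mathrm{tp}^c_{k+1}(v)$ consist of $\lambda(v)$ and the multiset of types $\mathrm{tp}^c_k$ of out-neighbors, with multiplicities capped at $c$. A type determines the types of smaller depth. Nodes are $k$-bisimilar when they agree on $\mathrm{tp}^1_k$. The number $t_k$ of these types satisfies
$$t_0=2^n,\qquad t_{k+1}=2^{n+t_k}.\tag{2}$$

A property has *radius $L$* on a class of graphs if it depends only on $\mathrm{tp}^\infty_L$ there. Let $U_L(G,v)$ be the directed tree of walks of length at most $L$ from $v$. For undirected $G$, let $T_L(G,v)$ be the undirected tree of non-backtracking walks of length at most $L$. Walks carry the label of their endpoint. Both roots have the same $\mathrm{tp}^\infty_L$ as $v$.

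The following clocked version of the construction of Ahvonen et al. (2024) lets us give all upper bounds as programs.

**Lemma 2.1 (Programs to networks).** *A GMSC program of size $m$ has an equivalent recurrent GNN of size $\mathrm{poly}(m)$ and an equivalent $2^m$-bounded CMPA with $2^{\mathcal O(m)}$ states. If all gradings are at most $2$, one fixed float format suffices.*

*Proof.* With an extra head marking the first round, we can move the base rules into the update rules and start with all heads false. We may also assume a single accepting head.

Use one Boolean coordinate per proposition, head, and subformula. Preserve the propositions. Update negations, conjunctions, and modalities by $\sigma(1-x)$, $\sigma(x_1+x_2-1)$, and $\sigma(y-(a-1))$, where $y$ is a neighbor sum. These updates are exact once the format represents all integers of magnitude up to the largest grading plus one.

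Let $D$ bound the height of the rule bodies. A token on a ring of $D+2$ coordinates supplies a bit $z$ that is one exactly in rounds congruent to $D$ modulo $D+2$. For a head $X$ with body coordinate $x$, add coordinates $u,w$, initially zero, and set
$$u'=\sigma(z+x-1),\qquad w'=\sigma(z-x),\qquad X'=\sigma(X+u-w).$$
The heads stay fixed while the bodies settle, and then copy them. Each period thus simulates one program round, using $\mathcal O(m)$ Boolean coordinates. □

## 3 Polynomial compilation on undirected graphs

Suppose first that a single node could use its entire neighborhood as memory. A *register program of radius $L$* has registers that hold sets of nodes, and each register has a rank in $\{0,\dots,L\}$. Ranks extend to GML formulas over propositions and registers: propositions and constants have rank zero, connectives take the maximum, and modalities add one. The program is a numbered list of instructions of the forms

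- $R\leftarrow\theta$, where $\operatorname{rank}\theta\le\operatorname{rank}R$;
- **if** $\theta$ **goto** $j$, where $\operatorname{rank}\theta\le L$;
- **accept** or **reject**.

In the run at $(G,v)$, registers start empty, assignments are evaluated at every node, and tests are evaluated at $v$.

In a GNN, all nodes need this memory at once, and symmetry may prevent them from taking turns. The next lemma resolves the conflict. Nodes share the memory for as long as they issue the same instructions, and any disagreement breaks the symmetry between them.

**Lemma 3.1 (Shared-memory lemma).** *Suppose a register program of radius $L$ and size $m$ halts on all pointed undirected graphs. On these graphs it is equivalent to a GMSC program of size $\mathrm{poly}(m,L)$ with no new gradings other than $1$.*

*Proof.* Prefix the program with assignments that clear every register. The *trace* of $v$ is the sequence of instruction numbers in the run at $v$.

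Each node stores one bit per register and a status: waiting, active at some instruction, accepted, or rejected. Initially all nodes wait. A round consists of three successive steps.

1. *Start.* A waiting node with no active node within distance $2L$ becomes active at the first instruction.
2. *Yield.* An active node returns to waiting if an active node within distance $2L$ has a smaller instruction number.
3. *Execute.* If an active node is at $R\leftarrow\theta$, every node within distance $L$ of it sets its bit $R$ to its own value of $\theta$. Each active node then advances, jumps, or halts as instructed. All formulas are evaluated on the stored bits.

Edges are symmetric, so two active nodes within distance $L$ of a common node are within distance $2L$ of each other. After step 2 they are at the same instruction. Hence step 3 is well defined. The condition "$\psi$ holds within distance $d$" takes $\mathcal O(d)$ additional subformulas, so a round is a GMSC update of polynomial size.

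*Correctness.* Consider one activation of $v$. We claim that $v$ follows its trace, and that every register $R$ cleared so far agrees with the run at $v$ on all nodes $u$ with
$$\operatorname{dist}(v,u)+\operatorname{rank}R\le L.$$
If this holds before a step, a formula $\theta$ over these registers has the correct value at $u$ whenever $\operatorname{dist}(v,u)+\operatorname{rank}\theta\le L$. Tests at $v$ are therefore correct. Nodes within distance $L$ of $v$ execute the assignments of $v$ and no others, which preserves the claim. So every verdict reached is correct, and every activation is finite.

*Progress.* Call a nonempty set of all nodes that start in one round a *cohort*. Two simultaneously active nodes within distance $2L$ belong to the same cohort, since otherwise the later one could not have started.

Let $v$ have the lexicographically least trace in its cohort, and suppose it yields to $w$ at its $j$th step. Both survived the first $j-1$ yield steps, so their traces agree there. The $j$th entry for $w$ is smaller, a contradiction. Thus $v$ reaches a verdict.

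It follows that there are at most $|V|$ cohorts. Once they have all ended, no node is waiting, because a waiting node would start another. □

We next show that a register can point to a type that it cannot write down. Let $V_k$ be the set of endpoints of walks of length exactly $L-k$ from $v$. For $\theta$ of rank at most $k$, the permitted test $\Diamond^{L-k}\theta$ says that $\theta$ *meets* $V_k$. Fix a finite $c$. A register $C$ of rank $k$ *holds a $k$-class* if $C\cap V_k$ is nonempty and consists of all nodes of $V_k$ with one value of $\mathrm{tp}^c_k$.

**Lemma 3.2 (Type enumeration).** *For $k\le L$, the loop "for each $k$-class $C$" can be implemented with one copy of its body and terminating code of size $\mathrm{poly}(L,c,n)$.*

*Proof.* Set $R\leftarrow\top$. While $R$ meets $V_k$, set $C\leftarrow R$, shrink $C$ to one class, run the body, and set $R\leftarrow R\wedge\neg C$.

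To *refine by $\theta$*, replace $C$ with $C\wedge\theta$ if the latter meets $V_k$. This keeps $C\cap V_k$ nonempty and makes $\theta$ constant on it. To shrink $C$, first refine by each proposition. Then, if $k>0$, loop over the $(k-1)$-classes $C'$ and refine by $\Diamond_{\ge a}C'$ for $a=1,\dots,c$.

Out-neighbors of $V_k$ lie in $V_{k-1}$. On $V_k$, these formulas therefore depend only on $\mathrm{tp}^c_k$ and together determine it. Exactly one class remains. The code for level $k$ contains a single copy of the code for level $k-1$, which gives the size bound. □

**Corollary 3.3.** *On undirected graphs, $\mathrm{Twin}_k$ has a GMSC program of size $\mathrm{poly}(k,n)$ with gradings at most $2$.*

*Proof.* Take $L=k+1$ and $c=1$. For each $k$-class $C$, accept if $\Diamond_{\ge2}C$ holds. Reject when the loop ends, and apply Lemma 3.1. □

To handle arbitrary formulas, we address the nodes of $T_L(G,v)$ by types. Fix $q\ge1$ and $c=q+1$, and give the walk $(v_0,\dots,v_i)$ the color $\gamma_i=\mathrm{tp}^c_{L-i}(v_i)$.

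A walk $(v_0,\dots,v_{i-1})$ has $\mu-\epsilon$ children of a given color $\gamma_i$. Here $\mu$ counts the neighbors of $v_{i-1}$ of type $\gamma_i$, and $\epsilon\in\{0,1\}$ is one exactly when $i\ge2$ and $v_{i-2}$ is such a neighbor. The color $\gamma_{i-1}$ records $\min(\mu,q+1)$, and $\gamma_{i-2},\gamma_i$ determine $\epsilon$. Therefore
$$e_i=\min(q,\mu-\epsilon)\tag{3}$$
depends only on the colors.

Let $T^q$ be obtained from $T_L(G,v)$ by keeping $e_i$ children of each color at each node, from the root down. Its nodes are the *addresses* $(\gamma_1,j_1,\dots,\gamma_h,j_h)$ with $0\le h\le L$ and $1\le j_i\le e_i$. In particular, $T^q$ depends only on $\mathrm{tp}^{q+1}_L(v)$.

**Lemma 3.4 (Pruning).** *The roots of $T_L(G,v)$ and $T^q$ agree on first-order formulas of quantifier rank at most $q$ and on all $q$-bounded CMPAs.*

*Proof.* Take any two nodes with the same color sequence. Their numbers of children of each color are equal, or both at least $q$. Induction on rounds shows that a $q$-bounded CMPA gives them the same state.

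In the $q$-round Ehrenfeucht–Fraïssé game, Duplicator maintains a color-preserving isomorphism between the subtrees spanned by the roots and the chosen nodes. Before each move, every node has fewer than $q$ children in its spanned subtree. If Spoiler's path leaves that subtree through a new child, the corresponding node thus has an unused child of the same color. Duplicator continues down the same color sequence. □

**Theorem 3.5 (First-order compilation).** *Suppose a first-order formula $\varphi(x)$ defines a property of radius $L$ on undirected graphs. On these graphs, the property has a GMSC program and a recurrent GNN of size $\mathrm{poly}(|\varphi|,L)$.*

*Proof.* Assume $L\ge1$, and let $q\ge1$ bound the quantifier rank. By the radius assumption and Lemma 3.4, it suffices to evaluate $\varphi$ at the root of $T^q$. We do so with a register program. If $v$ is isolated, the tree is a single node and $\varphi$ reduces to a propositional formula. Otherwise all $V_k$ are nonempty, and $V_{k+2}\subseteq V_k$ because a walk can be extended along an edge and back.

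Store an address as numbers $h,j_1,\dots,j_L$ and registers $C_1,\dots,C_L$, where $C_i$ holds an $(L-i)$-class. Entries beyond $h$ are ignored, and $C_0=\top$. Bits of numbers are rank-zero registers set to $\top$ or $\bot$. Validity of an address is checked for $i=1,\dots,h$ in turn:

- $\epsilon=1$ exactly when $i\ge2$ and $C_{i-2}\wedge C_i$ meets $V_{L-i+2}$. This uses $V_{L-i+2}\subseteq V_{L-i}$.
- For $1\le j_i\le q$, we have $j_i\le e_i$ exactly when $C_{i-1}\wedge\Diamond_{\ge j_i+\epsilon}C_i$ meets $V_{L-i+1}$. The program branches over the $q+1$ possible gradings.

Two addresses have the same $i$th color when the intersection of their $i$th registers meets $V_{L-i}$. This decides equality, and also adjacency, which means that one address extends the other by one step. An address satisfies a proposition $p$ when $C_h\wedge p$ meets $V_{L-h}$.

Give each quantifier its own registers. Implement it by $L$ nested class loops and loops over the numbers, skipping invalid addresses. These loops surround a single copy of the code for its subformula. The program halts and has polynomial size, so Lemmas 3.1 and 2.1 apply. □

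The same method removes global counting.

**Theorem 3.6 (Global counting).** *Suppose a GGMSC program $\Lambda$ of size $m$ defines a property of radius $L$ on all directed graphs. On undirected graphs, the property has a GMSC program of size $\mathrm{poly}(m,L)$.*

*Proof.* Let $H$ consist of $2^m$ disjoint copies of $U_L(G,v)$. Then $\Lambda$ accepts $(G,v)$ exactly when it accepts a root of $H$.

In each round, the truth of a subformula $\psi$ at a walk of length $L-k$ depends only on $k$ and the endpoint. Keep it in a register $\psi_k$ of rank $k$. A local modality $\Diamond_{\ge a}\psi$ is computed as $\Diamond_{\ge a}\psi_{k-1}$, or as $\bot$ when $k=0$. All gradings are at most $2^m$, so a global modality over $\psi$ holds exactly when some $\psi_k$ meets $V_k$. The register program tests this and assigns $\top$ or $\bot$.

For termination, use Floyd's cycle detection. Run two simulations, one at double speed, and accept as soon as the faster one does. Reject if, at rounds $t\ge1$ and $2t$, all head registers agree on their sets $V_k$. By then every reachable configuration has occurred. Now apply Lemma 3.1. □

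## 4 A doubly exponential ceiling on directed graphs

In a directed tree, a node cannot send instructions to the nodes it reads. As a result, all subtrees of a given height share one period, however large they are.

**Lemma 4.1 (Period lemma).** *Consider a CMPA with $s$ states, and put $\ell=\operatorname{lcm}(1,\dots,s)$. If no walk from $v$ is longer than $h$, the state of $v$ has period $P$ from round $P$ onward, where $P=\ell^{h+1}\le3^{s(h+1)}$.*

*Proof.* Put $P'=\ell^h$. By induction, the multiset received by $v$ has period $P'$ from round $P'$. For $h=0$ it is always empty. Hence one map $f$ on states takes the state of $v$ in round $jP'$ to its state in round $(j+1)P'$, for every $j\ge1$.

An orbit of $f$ reaches a cycle within $s-1$ steps, and the cycle length divides $\ell$. The states in rounds $sP'$ and $(s+\ell)P'$ therefore agree, as do the inputs that follow them. Since $s\le\ell$, the claim follows. The bound $\operatorname{lcm}(1,\dots,s)\le3^s$ is due to Hanson (1972). □

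**Theorem 4.2 (Directed unrolling).** *If a recurrent GNN or GMSC program of size $m$ defines a property of radius $L$ on directed graphs, it is equivalent to a GML formula of modal depth at most $L$ and size $2^{(L+1)2^{\mathcal O(m)}}$.*

*Proof.* Take an equivalent $\kappa$-bounded CMPA with $s$ states, where $s,\kappa\le2^{\mathcal O(m)}$. It accepts $v$ exactly when it accepts the root of $U_L(G,v)$. By Lemma 4.1, it does so before round $M=2\cdot3^{s(L+1)}$ or never.

For $h\le L$, $t<M$, and a state $x$, let $\theta_{h,t,x}$ hold at $u$ when the root of $U_h(G,u)$ has state $x$ in round $t$. For $t=0$ this is a propositional formula of size $2^{\mathcal O(m)}$. The transition table, which has $s(\kappa+1)^s$ entries, expresses $\theta_{h,t+1,x}$ in terms of the formulas $\theta_{h,t,x'}$ and $\Diamond_{\ge a}\theta_{h-1,t,x'}$ for $a\le\kappa$. For $h=0$, replace the latter by $\bot$. The required formula is the disjunction of the $\theta_{L,t,x}$ over $t<M$ and accepting $x$. □

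Periods of this order can be put to use. The next construction enumerates all sets of types with independent prime clocks.

**Theorem 4.3 (Prime clocks).** *Let $k\ge1$ and $b=\log_2t_{k-1}\ge1$. On directed graphs, $\mathrm{Twin}_k$ has a GMSC program of size $\mathrm{poly}(b)$ with gradings at most $2$.*

*Proof.* Encode $\mathrm{tp}^1_{k-1}(u)$ as a $b$-bit number $i(u)$. Its bits are the propositions and, if $k\ge2$, the formulas $\Diamond\chi_\tau$, where $\chi_\tau$ defines a type $\tau$ of depth $k-2$. By Eq. (2), there are at most $2b$ types of depth at most $k-2$. Their defining formulas thus have total size $\mathrm{poly}(b)$.

Let $S(w)$ be the set of codes of out-neighbors of $w$. Two nodes are $k$-bisimilar exactly when they agree on $\lambda$ and $S$. Let $\rho_i$ be the $(i+1)$th prime, which has $\mathcal O(b)$ bits for $i<2^b$.

In a preparation phase, each node $u$ computes $\rho_{i(u)}$ by trial division and waits for a common deadline of $2^{\mathcal O(b)}$ rounds. It then computes $|S(u)|$ by testing $\Diamond(\text{code}=i)$ for each $i<2^b$. Here and below, loop variables are binary counters that have the same value at every node.

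The program continues in stages $r=1,2,\dots$ of equal length. Node $u$ maintains $r\bmod\rho_{i(u)}$ and is *lit* when this is zero. Let $Z(v)$ be the set of codes of lit nodes reachable from $v$ by a walk of length two. In each stage, $v$ computes $|Z(v)|$ by testing $\Diamond\Diamond(\text{lit}\wedge\text{code}=i)$ for each $i$. It then loops over labels $\alpha$ and numbers $j\le2^b$, and accepts if
$$|Z(v)|=j\quad\text{and}\quad\Diamond_{\ge2}\big(\lambda=\alpha\ \wedge\ |S|=j\ \wedge\ \neg\Diamond\neg\text{lit}\big).\tag{4}$$
All counters have $\mathcal O(b)$ bits, and each step is a circuit of size $\mathrm{poly}(b)$.

If Eq. (4) holds, both witnesses $w$ satisfy $S(w)\subseteq Z(v)$ and $|S(w)|=|Z(v)|$. They have the same set and the same label, so they are $k$-bisimilar. Conversely, suppose two out-neighbors share a label and a set $S$. In stage $r=\prod_{i\in S}\rho_i$, a node is lit exactly when its code lies in $S$. Then $Z(v)=S$, and $v$ accepts. □

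## 5 Matching lower bounds

Given a family $\mathcal T$ of $N$ rooted trees and $X,Y\subseteq\mathcal T$, form $G_{X,Y}$ as follows. Take a root with a fixed label, and attach a *left* copy of each tree in $X$ and a *right* copy of each tree in $Y$. We choose $\mathcal T$ so that
$$\mathrm{Twin}_k\text{ holds at the root of }G_{X,Y}\iff X\cap Y\ne\emptyset.\tag{5}$$

For directed graphs, take one tree of height at most $k$ for each value of $\mathrm{tp}^1_k$, with edges pointing away from the root. Then $N=t_k$.

For undirected graphs, assume $n\ge2$ and use two propositions to record levels modulo three. A tree of level $0$ is a single node carrying any subset of the other propositions. A tree of level $j+1$ is a root joined to one copy of each member of any set of level-$j$ trees. Let $\mathcal T$ consist of the level-$k$ trees, so $N=\exp_{k+1}(n-2)$, and give the root of $G_{X,Y}$ level $k+1$.

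The level labels distinguish children from parents. By induction, $\mathrm{tp}^1_j$ of a level-$j$ node therefore determines its tree. Conversely, an automorphism exchanges the left and right copies of the same tree. This proves Eq. (5).

**Lemma 5.1 (Cut lemma).** *In either setting, put $B=N/(2\log_2(N+1))$. Every GML formula for $\mathrm{Twin}_k$ has at least $B$ modalities. Every layered GNN for it, of any depth, has size $m$ with $m2^m\ge B$.*

*Proof.* Suppose the formula has $r$ modalities. For each modality $\Diamond_{\ge a}\psi$, record how many left children and how many right children of the root satisfy $\psi$. There are at most $(N+1)^{2r}$ records, and each determines all subformulas at the root.

Write $\bar X=\mathcal T\setminus X$. Suppose $G_{X,\bar X}$ and $G_{Y,\bar Y}$ have the same record, with $X\ne Y$ and, without loss of generality, $X\not\subseteq Y$. By induction on subformulas, the left nodes of $G_{X,\bar Y}$ have the same truth values as in the first graph, the right nodes as in the second, and the root as in both. The formula thus rejects $G_{X,\bar Y}$, contradicting Eq. (5). Hence $(N+1)^{2r}\ge2^N$.

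For a layered GNN, record the left and right counts of each state vector entering each layer. There are at most $m2^m$ such pairs of counts, and the same induction runs over layers. □

**Theorem 5.2 (The cost of removing recurrence).** *Fix $L\ge2$. Let $F(m)$ be the least number such that every recurrent GNN of size at most $m$ defining a property of radius $L$ has an equivalent GML formula with at most $F(m)$ modalities. Then:*

1. *on directed graphs, $F(m)=\exp_2(m^{\Theta(1)})$;*
2. *on undirected graphs, $F(m)=\exp_L(m^{\Theta(1)})$.*

*The same bounds hold for GMSC programs. The lower bounds hold in one fixed float format.*

*Proof.* For item (1), the upper bound is Theorem 4.2. For the lower bound, take $\mathrm{Twin}_1$ over $n$ propositions. It has radius $2$, hence radius $L$, and size $\mathrm{poly}(n)$ by Theorem 4.3. Lemma 5.1 applies with $N=t_1\ge\exp_2(n)$.

For item (2), $\mathrm{Twin}_{L-1}$ has size $\mathrm{poly}(n)$ by Corollary 3.3, and Lemma 5.1 applies with $N=\exp_L(n-2)$. Both witnesses have gradings at most $2$, so Lemma 2.1 gives a fixed format.

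For the undirected upper bound, the source is equivalent to a $2^m$-bounded CMPA. By Lemma 3.4, its property depends only on $\mathrm{tp}^c_L$ for $c=2^m+1$. Every such property is built by Boolean connectives from propositions and the modalities $\Diamond_{\ge a}\chi_\tau$, where $a\le c$ and $\chi_\tau$ defines a type of depth below $L$. The $\chi_\tau$ are built from the same modalities. The number $N_j$ of depth-$j$ types satisfies $N_0\le2^m$ and $N_{j+1}\le2^m(c+1)^{N_j}$. Thus $c\sum_{j<L}N_j\le\exp_L(\mathcal O(m))$ modalities suffice. □

On directed graphs, the period lemma extends the cut argument to recurrent models.

**Theorem 5.3 (State lower bound).** *Let $k\ge1$ and $b=\log_2t_{k-1}$. Over any alphabet, including the empty one, every CMPA for $\mathrm{Twin}_k$ on directed graphs has at least*
$$\frac{2^b-2}{4k+8}=\Omega(2^b/b)$$
*states. The smallest GMSC program and the smallest recurrent GNN both have size $b^{\Theta(1)}$.*

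*Proof.* Suppose there are $s$ states, and put $N=t_k$. The run at a child of the root of $G_{X,Y}$ depends only on its own tree. By Lemma 4.1, all these runs have a common period $P\le3^{s(k+1)}$ from round $P$. The multiset of states of the left children is therefore determined in all rounds by the first $2P$ rounds. This leaves at most $(N+1)^{2Ps}$ sequences of multisets.

Distinct sets $X,X'$ must give distinct sequences. Otherwise, for $\tau\in X\triangle X'$, the roots of $G_{X,\{\tau\}}$ and $G_{X',\{\tau\}}$ would have the same run, contradicting Eq. (5). Hence
$$3^{s(k+2)}\ \ge\ 2Ps\ \ge\ \frac{N}{\log_2(N+1)}\ \ge\ \frac{\sqrt N}{2}.$$
Taking logarithms and using $\log_2N\ge2^b$ gives $2s(k+2)\ge2^{b-1}-1$. Equation (2) gives $k\le b+1$, which proves the state bound.

Programs and networks of size $m$ yield automata with $2^{\mathcal O(m)}$ states, so their size is $\Omega(b)$. Theorem 4.3 and Lemma 2.1 give size $\mathrm{poly}(b)$. □

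For $n=0$ and growing $k$, this is an exponential gap between description size and state count without any labels. It holds against unbounded automata as well. It also shows that the theorems of Section 3 need symmetric edges.

**Corollary 5.4.** *On directed graphs over any fixed alphabet, $\mathrm{Twin}_k$ has a first-order formula and a GGMSC program of size $\mathrm{poly}(k)$. Its smallest GMSC program and recurrent GNN have size non-elementary in $k$.*

*Proof.* Let $\mathrm{Eq}_0(x,y)$ say that the labels agree. Using the standard device for making only one recursive call, let $\mathrm{Eq}_{j+1}(x,y)$ be
$$\mathrm{Eq}_0(x,y)\wedge\forall z\Big((Exz\vee Eyz)\to\exists x'y'\big(Exx'\wedge Eyy'\wedge(z=x'\vee z=y')\wedge\mathrm{Eq}_j(x',y')\big)\Big).$$
Then $\mathrm{Eq}_k$ defines $k$-bisimilarity, which gives the formula.

For GGMSC, run Lemma 3.2 with $c=1$ and every $V_j$ replaced by the whole node set. Its tests become global modalities, so all nodes share one instruction counter. A node accepts when $\Diamond_{\ge2}C$ holds for an enumerated $k$-class $C$.

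The lower bound is Theorem 5.3, since $b\ge t_{k-2}$ for $k\ge2$. □

## 6 Discussion and conclusion

Temporal reuse can save a tower of exponentials even on properties that need no long-range communication. The size of the saving depends on whether a node can influence the nodes it reads. On undirected graphs, the neighborhood serves as shared memory, and local first-order properties compile with polynomial overhead. On directed trees, a node can only observe periodic signals, and the saving stops at two exponentials.

Three questions remain. The undirected bound in Theorem 5.2 is tight for the number of modalities, but the Boolean part of our upper bound may be one exponential larger. Theorem 3.5 is polynomial in the radius, and we do not know whether a bound polynomial in $|\varphi|$ alone is possible. Finally, our fixed-alphabet state bound uses directed trees and does not cover the undirected restriction.
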